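# ON THE COMPLEXITY OF EARLY STOPPING IN CUBIC REGULARIZATION, AND AN ACCELERATED MONOTONE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianconcini, Liuzzi, Morini and Sciandrone proposed to stop the inner solver of Adaptive Regularization by Cubics (ARC) as soon as the true objective, checked every $N$ inner steps, fails to decrease. They retain the $\mathcal O(\epsilon^{-3/2})$ iteration bound by means of a safeguard. We analyze their rule without the safeguard, for fixed $N$ and exact, bounded, Lipschitz continuous Hessians. With the Lanczos solver, or with conjugate gradient or BFGS solvers using exact line searches, the rule can reduce ARC to steepest descent for $\epsilon^{-2}$ iterations. We then construct a gradient solver with which the same rule gives $\mathcal O(\epsilon^{-3/2})$ iterations and $\mathcal O(\epsilon^{-7/4})$ Hessian-vector products, with no logarithmic factors. The solver stores a constant number of vectors, updates the gradient of the cubic term lazily, and needs a bound on the Hessian norm. Its core is a steplength rule for which steepest descent satisfies the Armijo condition at every step and reduces the gradient of a convex quadratic with condition number $\kappa$ by a factor $\delta$ in $\mathcal O(\sqrt\kappa\log(1/\delta))$ steps.

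**Keywords** Unconstrained optimization, cubic regularization, early stopping, monotone gradient methods, worst-case complexity.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and we look for a point whose gradient has norm at most $\epsilon$. When the Hessian is Lipschitz continuous, cubic regularization [19] and its adaptive version ARC [11] find one in $\mathcal O(\epsilon^{-3/2})$ iterations. No better dimension-free order is possible [9], while steepest descent may need a number of iterations essentially of order $\epsilon^{-2}$ [10].

For large problems the cost of ARC lies in the minimization of the cubic models. Bianconcini, Liuzzi, Morini and Sciandrone [5] make two proposals to reduce it. The first is to replace the Lanczos method by a solver that produces its iterates explicitly and stores no basis, such as a gradient, conjugate gradient or limited memory quasi-Newton method. The second, called *early stopping*, is to evaluate $f$ every $N$ inner steps and to interrupt the solver when $f$ has not decreased.

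The complexity bound in [5] does not come from these two proposals. It comes from a safeguard: an otherwise successful step whose predicted reduction is below a multiple of $\epsilon^{3/2}$ is recomputed by a second procedure, to which early stopping does not apply. No bound is given on the number of inner steps. This leaves two questions. Does early stopping itself preserve the complexity of ARC? Can a gradient method, stopped in this way, be as fast as a Krylov method?

The second question contains a conflict. The classical way to accelerate a gradient method is to take long steps that sometimes increase the function, and early stopping reads an increase as a signal to quit. We obtain the following answers, for every fixed $N$.

1. *The standard fast solvers can lose the complexity bound* (Theorem 3.1). On a suitable function of $N+5$ variables, ARC with early stopping, started with its smallest regularization parameter, takes $\epsilon^{-2}$ consecutive Cauchy steps. This holds for the Lanczos solver, and for conjugate gradient, BFGS and L-BFGS solvers with exact line searches.

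2. *Gradient methods on convex quadratics can be fully accelerated without giving up monotonicity* (Theorem 4.3). Given a bound on the largest eigenvalue, an explicit steplength rule attains the worst-case order of conjugate gradients and satisfies the Armijo condition at every step.

3. *With this rule, early stopping needs no safeguard* (Theorem 4.6). For bounded and Lipschitz continuous Hessians, and with the inner accuracy test (2.3) below, ARC uses $\mathcal O(\epsilon^{-3/2})$ iterations and gradient evaluations, and $\mathcal O(\epsilon^{-7/4})$ Hessian-vector products and function values.

Bounds of order $\epsilon^{-7/4}$ with additional logarithmic factors are known for matrix-free Newton-type methods based on momentum or Krylov solvers [2, 8, 20]. Those methods also provide second-order guarantees, which we do not consider. A fixed-step gradient solver gives order $\epsilon^{-2}$, again up to logarithms [7]. Restarted momentum methods remove the logarithm, but evaluate $\mathcal O(\epsilon^{-7/4})$ gradients [16]. Zhou [22] proved that this order is optimal for deterministic first-order methods. The objective is also used to select among inner iterates in [18] and, with guarantees for convex problems, in [17].

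Chebyshev steplengths for quadratics go back to Young [21], and an adaptive version is analyzed in [13]. The recursive pairing of long and short steps that we use comes from Lebedev and Finogenov [15]; see also [3], and [4] for recursive schedules beyond quadratics. These methods are nonmonotone, as is the Barzilai-Borwein solver [14] used in [5]. Monotone rules with good practical behavior are known [12], but we are not aware of one with a $\sqrt\kappa$ bound.

Section 2 states the algorithm under study. Section 3 gives the slow example and two conditions on the solver that restore the optimal bound. Section 4 constructs the gradient solver, and Section 5 discusses the limits of the results.

**Notations.** We write $g(x)$ and $H(x)$ for the gradient and Hessian of $f$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Arithmetic is exact throughout.

## 2. Adaptive cubic regularization with early stopping

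We assume that $f\in C^2(\mathbb R^n)$ and that, for all $x,x'$,

$$\|H(x)\|\le b,\qquad \|H(x)-H(x')\|\le L\|x-x'\|,\qquad f(x_0)-f(x)\le\Delta . \tag{2.1}$$

At the iterate $x_k$, let $g_k=g(x_k)$, $B_k=H(x_k)$ and

$$m_k(p)=f(x_k)+g_k^Tp+\tfrac12p^TB_kp+\tfrac13\sigma_k\|p\|^3 .$$

Taylor's theorem gives

$$\|g(x_k+p)-\nabla m_k(p)\|\le(L+\sigma_k)\|p\|^2 . \tag{2.2}$$

The Cauchy point $p_k^c$ is the minimizer of $m_k$ on the ray generated by $-g_k$. An *inner solver* produces points $p(0)=p_k^c,\ p(1),\ p(2),\dots$ with $m_k(p(j))\le m_k(p_k^c)$. We put

$$G(j)=\|\nabla m_k(p(j))\|,\qquad \ell(j)=\|p(0)\|+\sum_{i<j}\|p(i+1)-p(i)\| .$$

Thus $\ell(j)$ is the length of the polygonal path from $0$ to $p(j)$, and it bounds the norm of every point on that path.

Fix $\theta>0$ and an integer $N\ge1$. The solver is interrupted by one of two tests. The first is the accuracy test

$$G(j)\le\max\{\theta\sigma_k\ell(j)^2,\ \epsilon/2\}. \tag{2.3}$$

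This is a variant of the test in [6]. It uses the path length in place of the norm of the step, and never asks for an accuracy below $\epsilon/2$. The second is the early stopping test of [5],

$$j\in\{N,2N,\dots\}\quad\text{and}\quad f(x_k+p(j))\ge f(x_k+p(j-N)). \tag{2.4}$$

> **Algorithm 2.1: $k$-th iteration of ARC with early stopping**
>
> Given $x_k$ with $\|g_k\|>\epsilon$, and scalars $\sigma_k\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$, $1<\gamma_1\le\gamma_2$.
>
> 1. For $j=0,1,\dots$: if (2.3) holds, set $p_k=p(j)$ and go to Step 2. Otherwise, if (2.4) holds, set $p_k=p(j-N)$ and go to Step 2. Otherwise compute $p(j+1)$.
> 2. Compute $\rho_k=\dfrac{f(x_k)-f(x_k+p_k)}{f(x_k)-m_k(p_k)}$.
> 3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+p_k$. Otherwise $x_{k+1}=x_k$.
> 4. Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

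The next lemma collects standard facts, cf. [11].

**Lemma 2.1.** *Assume (2.1) and let $\ell=\|p_k^c\|$. Then*

$$f(x_k)-m_k(p_k^c)=\tfrac12\|g_k\|\ell+\tfrac16\sigma_k\ell^3,\qquad \|g_k\|\le b\ell+\sigma_k\ell^2,\qquad G(0)\le b\ell . \tag{2.5}$$

*Moreover, $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\gamma_2L/2\}$, and at most $U:=\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_1$ consecutive iterations are unsuccessful.*

*Proof.* Stationarity along the ray reads $\|g_k\|=(g_k^TB_kg_k/\|g_k\|^2)\ell+\sigma_k\ell^2$, which gives the first two relations. It also shows that $\nabla m_k(p_k^c)$ is the component of $B_kp_k^c$ orthogonal to $g_k$, which gives the third. If $\sigma_k\ge L/2$, then $f(x_k+p)\le m_k(p)$ for all $p$, so $\rho_k\ge1$. The remaining claims follow from Step 4. □

By (2.5), a successful iteration lowers $f$ by at least a constant times $\epsilon^2$ when $\epsilon\le1$. Hence Algorithm 2.1 needs $\mathcal O(\epsilon^{-2})$ iterations with any inner solver for which Step 1 terminates.

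## 3. Worst-case iteration complexity bounds

We first show that the order $\epsilon^{-2}$ is attained by every Krylov solver that does at least as well as two steps of conjugate gradients. Let $\mathcal K_j=\operatorname{span}\{g_k,B_kg_k,\dots,B_k^{j-1}g_k\}$ and

$$d_k=-\nabla m_k(p_k^c)-\frac{G(0)^2}{\|g_k\|^2}\,g_k .$$

We consider solvers whose iterates satisfy

$$p(j)\in\mathcal K_{j+1},\qquad m_k(p(j))\le\min_{\alpha\ge0}m_k(p_k^c+\alpha d_k),\qquad 1\le j\le N. \tag{3.1}$$

The Lanczos solver, in which $p(j)$ minimizes $m_k$ over $\mathcal K_{j+1}$, has this property. So do the Fletcher-Reeves, Polak-Ribière, BFGS and L-BFGS methods, when they start at $p=0$ and use exact line searches (and scalar initial matrices in the quasi-Newton case). Indeed, their first step is $p_k^c$, and their second direction is a positive multiple of $d_k$ because $\nabla m_k(p_k^c)\perp g_k$.

**Theorem 3.1.** *Fix $N$, $\theta$ and the parameters of Algorithm 2.1, with $\sigma_0=\sigma_{\min}$. There is a constant $L$ such that, for all sufficiently small $\epsilon$, some $f\in C^\infty(\mathbb R^{N+5})$ and $x_0$ satisfy (2.1) with $b=1$ and $\Delta=9$ and have the following property. For every inner solver satisfying (3.1), Algorithm 2.1 gives*

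$$p_k=p_k^c\quad\text{and}\quad\|g_k\|>\epsilon\qquad\text{for all }k\le\epsilon^{-2}.$$

*Proof.* The iterates will zigzag along a helical valley, while the inner solver follows a tangent and hits the wall. Put

$$\sigma=\sigma_{\min},\quad M=3\cdot5^{N+1}\big(1+16\theta(2N+1)^2\big),\quad R=\frac1M\sqrt{\frac\epsilon\sigma},\quad s=\frac{2\epsilon}R .$$

All limits are taken as $\epsilon\to0$, so that $s\to0$.

*The function.* Write $x=R\,(y,t,z,v)$ with $y,t\in\mathbb R$, $z\in\mathbb C\cong\mathbb R^2$ and $v\in\mathbb R^{N+1}$. Let $\langle\cdot,\cdot\rangle$ denote the real inner product, and set

$$\xi=\frac{e^{\mathrm is}-1}{s}=\mathrm i+\mathcal O(s),\qquad c=1+\operatorname{Im}\xi\le2,$$

$$Q(\zeta,v)=|\zeta|^2+\sum_{i=1}^{N+1}(v_i-v_{i-1})^2,\qquad\text{where } v_0=\operatorname{Re}\zeta .$$

Fix a smooth function $\omega(z,v)$ that equals $1$ for $\|(z,v)\|\le2$ and $0$ for $\|(z,v)\|\ge3$. Fix also a smooth compactly supported $\chi$ with $|\chi|\le4$ and $\chi(\tau)=\tau$ on $[-1,3]$. Define

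$$\Psi(z,v)=\omega(z,v)\Big[-\langle\xi,z-1\rangle+\tfrac M2Q(z-1,v)\Big]+7M\big(1-\omega(z,v)\big),$$

$$f(x)=\epsilon R\Big[\frac{y^2}s+\Psi(e^{-\mathrm it}z,v)\Big]-c\,\chi(\epsilon Rt).$$

The first term of $f$ equals $(Ry)^2/2$. Since $\Psi$ is constant outside a fixed ball, each derivative of $\Psi(e^{-\mathrm it}z,v)$ is bounded uniformly in $\epsilon$. We have $\epsilon/R\to0$ and $\epsilon/R^2=\sigma M^2$. Hence $\|H\|\le1$ for small $\epsilon$, and $H$ has a Lipschitz constant independent of $\epsilon$.

Take $x_0=R\,(sh/2,0,1,0)$, with $h=\sqrt2+\mathcal O(s)$ to be chosen below. Then $f(x_0)-\inf f\le8+o(1)$, and

$$g_0=\epsilon\,(h,-u),\qquad u=(1,\xi,0),\qquad \|g_0\|=(2+o(1))\epsilon .$$

*The model.* From now on $R\,(y,w)$ denotes a step from $x_0$, with $w=(t,z_1+\mathrm iz_2,v)$. The scaled model $\varphi_s(y,w)=\big(m_0(R(y,w))-f(x_0)\big)/(\epsilon R)$ is

$$\varphi_s(y,w)=hy+\frac{y^2}s-\langle u,w\rangle+\tfrac12w^TA_sw+\frac{\|(y,w)\|^3}{3M^2},$$

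where $A_s=A_0+\mathcal O(s)$ is the Hessian of $\Psi(e^{-\mathrm it}z,v)$ at $(0,1,0)$. Its gradient is $\nabla m_0/\epsilon$. Expanding $e^{-\mathrm it}(1+z_1+\mathrm iz_2)$ to second order shows that $\varphi_s(0,w)$ tends to

$$\varphi_0(w)=-t-z_2+tz_1+\frac M2\Big[z_1^2+(z_2-t)^2+\sum_{i=1}^{N+1}(v_i-v_{i-1})^2\Big]+\frac{\|w\|^3}{3M^2},$$

with $v_0=z_1$.

*The Cauchy step.* The derivative of $m_0$ along the ray generated by $-g_0$ has exactly one positive zero. Thus $p_0^c=-2g_0=R\,(-sh,su)$ if and only if

$$h^2-\|u\|^2+s\,u^TA_su+s^2M^{-2}\big(h^2+\|u\|^2\big)^{3/2}=0 .$$

By the implicit function theorem this equation has a solution $h=\sqrt2+\mathcal O(s)$, which we choose. Then

$$x_0+p_0^c=R\,(-sh/2,\ s,\ e^{\mathrm is},\ 0),\qquad f(x_0)-f(x_0+p_0^c)=2c\epsilon^2=(4+o(1))\epsilon^2 . \tag{3.2}$$

By (2.5) the predicted reduction is also $(4+o(1))\epsilon^2$.

*The inner iterates.* At the Cauchy point, $\nabla\varphi_s=(-h,-u)+\mathcal O(s)$. Hence $d_0/\epsilon=(0,2u)+\mathcal O(s)$, and the ray in (3.1) contains a point with $y=\mathcal O(s)$ and $w=Mu/\sqrt2+\mathcal O(s)$. At that point $\varphi_s$ tends to $-(\sqrt2-\frac13)M<-M$. Furthermore, $g_0$ has no component in $v$ and $Q$ couples only consecutive $v_i$, so $v_{N+1}=0$ on $\mathcal K_{N+1}$. By (3.1), the points $p(j)/R$ with $1\le j\le N$ therefore lie in

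$$\Omega_s=\{(y,w):\ \varphi_s(y,w)\le-M,\ v_{N+1}=0\}.$$

Since $hy+y^2/s\ge-h^2s/4$, the sets $\Omega_s$ are uniformly bounded, and then $y^2=\mathcal O(s)$ on them. Every limit point as $s\to0$ thus has the form $(0,w)$ with $\varphi_0(w)\le-M$ and $v_{N+1}=0$. We claim that every such $w$ satisfies

$$\|w\|<3M,\qquad |z_2|>3,\qquad \|\nabla\varphi_0(w)\|\ge1+16\theta(2N+1)^2 . \tag{3.3}$$

Let $a=\|w\|/M$. From $tz_1+\frac M2z_1^2\ge-t^2/(2M)$ and $\varphi_0(w)\le-M$ we get

$$\tfrac13a^3-\tfrac12a^2-\sqrt2\,a+\tfrac12(z_2-t)^2\le-1 .$$

This implies $a<3$ and $|z_2-t|\le4$. Minimizing over $z_2-t$ as well gives

$$-M\ge\varphi_0(w)\ge-2t-\frac{t^2+1}{2M}.$$

Hence $|t|\ge M/3$, and $|z_2|\ge M/3-4>3$.

Now let $\lambda=\|w\|/M^2\le M$. The partial derivatives of $\varphi_0$ with respect to $v_{N+1}$, to $v_i$ for $1\le i\le N$, and to $z_1$ are

$$-Mv_N,\qquad (2M+\lambda)v_i-Mv_{i-1}-Mv_{i+1},\qquad t+(2M+\lambda)v_0-Mv_1 .$$

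Back substitution gives $M|v_{N-i}|\le5^i\|\nabla\varphi_0(w)\|$ for $0\le i\le N$, and then $|t|\le5^{N+1}\|\nabla\varphi_0(w)\|$. Together with $|t|\ge M/3$, this proves (3.3).

*The stopping tests.* For small $\epsilon$ and $1\le j\le N$, (3.3) gives $\ell(j)\le4(2N+1)MR$. Therefore

$$\theta\sigma\ell(j)^2\le16\theta(2N+1)^2\epsilon,\qquad G(j)\ge\big(1+16\theta(2N+1)^2-o(1)\big)\epsilon ,$$

and (2.3) fails. It also fails for $j=0$, because $G(0)=(2+o(1))\epsilon$ and $\ell(0)=\mathcal O(\epsilon)$.

At $x_0+p(N)$ we have $\Psi=7M$, since $|z_2|>3$. Thus

$$f(x_0+p(N))-f(x_0)\ge\epsilon R\,(7M-6M-o(1))>0 .$$

By (3.2), test (2.4) holds at $j=N$, and so $p_0=p_0^c$. Moreover $\rho_0\to1$, so the step is accepted and $\sigma_1=\sigma_{\min}$.

*The later iterations.* The isometry $(y,t,z,v)\mapsto(-y,t+s,e^{\mathrm is}z,v)$ maps $x_0$ to $x_1$, and changes $f$ by a constant wherever $\chi$ is linear. Condition (3.1) is invariant under isometries. The argument of $\chi$ is $2k\epsilon^2$ at $x_k$, and is within $o(1)$ of this value at the trial points. The same reasoning therefore applies to every $k\le\epsilon^{-2}$. □

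The theorem remains true for the relative accuracy tests of [5], with thresholds $\min\{\theta,\|g_k\|^{1/2}\}\|g_k\|$ and $\min\{\theta,\|p(j)\|\}\|g_k\|$, because both thresholds are $o(\epsilon)$ in the example. Thus the safeguard of [5] cannot simply be dropped for these solvers.

In the example, the solver moves in one step from a distance of order $\epsilon$ to a distance of order $\sqrt\epsilon$. Early stopping discards the point at which the model fails, so the update of $\sigma_k$ never sees the failure. This suggests the following conditions. We require constants $\mu>0$ and $\beta>1$ such that, for $h\in\{1,N\}$ and whenever $p(j+h)$ is computed,

$$m_k(p(j))-m_k(p(j+h))\ge\mu\,G(j)\,\big(\ell(j+h)-\ell(j)\big), \tag{3.4}$$

$$\ell(j)<\ell(j+h)\le\beta\,\ell(j). \tag{3.5}$$

For $h=1$, (3.4) is the descent condition of Absil, Mahony and Andrews [1].

**Proposition 3.2.** *Assume (2.1), (3.4) and (3.5), and suppose that Step 1 always terminates. Then Algorithm 2.1 reaches $\|g_k\|\le\epsilon$ in at most*

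$$(1+U)\Big(1+C\,\Delta\,\frac{(L+\sigma_{\max})^{3/2}}{\sigma_{\min}}\,\epsilon^{-3/2}\Big) \tag{3.6}$$

*iterations, where $C$ depends only on $\mu,\beta,\theta$ and $\eta_1$.*

*Proof.* If $p(j+1)$ is computed, then (2.3) fails at $j$. By (3.4) and (3.5),

$$m_k(p(j))-m_k(p(j+1))\ge\mu\theta\sigma_k\ell(j)^2\big(\ell(j+1)-\ell(j)\big)\ge\frac{\mu\theta\sigma_k}{3\beta^2}\big(\ell(j+1)^3-\ell(j)^3\big).$$

Summing and using (2.5), we obtain

$$f(x_k)-m_k(p(j))\ge c_1\sigma_k\ell(j)^3,\qquad c_1=\min\Big\{\frac16,\frac{\mu\theta}{3\beta^2}\Big\}. \tag{3.7}$$

Let $p_k=p(j)$. Suppose first that this point is returned by early stopping. Integrating (2.2) along the path from $p(j)$ to $p(j+N)$ gives

$$0\le f(x_k+p(j+N))-f(x_k+p(j))\le\big[-\mu G(j)+(L+\sigma_k)\beta^2\ell(j)^2\big]\big(\ell(j+N)-\ell(j)\big).$$

Hence $G(j)\le(\beta^2/\mu)(L+\sigma_k)\ell(j)^2$. If the point is not returned by early stopping, then (2.3) holds. In both cases (2.2) yields

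$$\|g(x_k+p_k)\|\le\frac\epsilon2+c_2(L+\sigma_{\max})\ell(j)^2,\qquad c_2=1+\max\{\theta,\beta^2/\mu\}.$$

By (3.7), each successful iteration with $\|g_{k+1}\|>\epsilon$ therefore lowers $f$ by at least

$$\eta_1c_1\sigma_{\min}\Big(\frac{\epsilon}{2c_2(L+\sigma_{\max})}\Big)^{3/2}.$$

The result follows from Lemma 2.1, with $C=(2c_2)^{3/2}/(\eta_1c_1)$. □

## 4. An ARC algorithm using a monotone gradient method and early stopping

We now construct a solver that satisfies (3.4) and (3.5) and stops within $\mathcal O(\epsilon^{-1/4})$ steps.

### The steplengths

Define

$$a_1=1,\qquad a_{2i}=2a_i+2\sqrt{a_i^2-a_i},\qquad a_{2i+1}=2a_i-2\sqrt{a_i^2-a_i},\qquad i\ge1. \tag{4.1}$$

To two decimals, the sequence begins $1,\ 2,\ 2,\ 6.83,\ 1.17,\ 6.83,\ 1.17,\ 26.27,\ 1.04$. Let

$$P_j(\lambda)=\prod_{i=1}^j(1-a_i\lambda),\qquad S_j=\sum_{i=1}^ja_i ,$$

with $P_0=1$ and $S_0=0$.

**Lemma 4.1.** *The sequence (4.1) is well defined. For $j\ge1$ and $\lambda\in[0,1]$:*

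*(i) $a_j\lambda|P_{j-1}(\lambda)|\le1$ and $|P_j(\lambda)|\le1$;*

*(ii) $0\le4^j\lambda P_{2^j-1}(\lambda)\le1$;*

*(iii) $1\le a_j\le j^2$, $\ S_j\ge j^2/3$ and $a_{j+1}\le2S_j$.*

*Proof.* If $a_i\ge1$, then $a_{2i}$ and $a_{2i+1}$ are positive, and both their sum and their product equal $4a_i$. Their reciprocals add up to one, so

$$1<a_{2i+1}\le2\le a_{2i}\le4a_i . \tag{4.2}$$

Let $\psi=4\lambda(1-\lambda)\in[0,1]$. Then $(1-a_{2i}\lambda)(1-a_{2i+1}\lambda)=1-a_i\psi$, and hence

$$P_{2i+1}(\lambda)=(1-\lambda)P_i(\psi),\qquad S_{2i+1}=1+4S_i,\qquad i\ge0. \tag{4.3}$$

(i) Put $E_j(\lambda)=a_j\lambda P_{j-1}(\lambda)$. Then $E_1(\lambda)=\lambda$, and (4.3) gives

$$E_{2i}(\lambda)=\frac1{a_{2i+1}}E_i(\psi),\qquad E_{2i+1}(\lambda)=\Big(\frac1{a_{2i}}-\lambda\Big)E_i(\psi).$$

Both multipliers have modulus at most one, so $|E_j|\le1$ by induction. In the identity $P_j=P_{j-1}-E_j$, the numbers $P_{j-1}$ and $E_j$ cannot have opposite signs. Thus $|P_j|\le\max\{|P_{j-1}|,|E_j|\}\le1$.

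(ii) By (4.3), $4\lambda P_{2i+1}(\lambda)=\psi P_i(\psi)$. The quantity in (ii) is therefore the $j$-th iterate of the map $\lambda\mapsto4\lambda(1-\lambda)$.

(iii) The bounds on $a_j$ follow from (4.2) by induction. The relations $S_{2i+1}=4S_i+1$ and $S_{2i}\ge4S_i-1$ give $S_j\ge j(j+2)/3$ by induction. The inequality $a_{j+1}\le2S_j$ is clear when $j+1$ is odd or equals $2$. For $i\ge2$, induction gives $a_{2i}\le4a_i\le8S_{i-1}\le2S_{2i-1}$. □

Part (i) shows that a long step can be harmful only after the gradient has already become smaller. The next lemma makes this precise. For a symmetric matrix $B$, we write $r=r_++r_-$ for the splitting of a vector according to the nonnegative and the negative eigenvalues of $B$.

**Lemma 4.2.** *Let $q$ be a quadratic with Hessian $B$, possibly indefinite, and let $\Lambda>0$ satisfy $\|B\|\le\Lambda$. From a point with gradient $r_0$, take gradient steps with steplengths $a_1/\Lambda,\dots,a_{i-1}/\Lambda$, reaching a point $p$ with gradient $r$. Then $\|r_+\|\le\|r_0\|$. If moreover $\|r\|\ge\frac23\|r_0\|$, the next steplength $\alpha=a_i/\Lambda$ satisfies*

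$$q(p-\alpha r)\le q(p)-\tfrac14\alpha\|r\|^2 . \tag{4.4}$$

*Proof.* We have $r=P_{i-1}(B/\Lambda)r_0$. Lemma 4.1(i) gives $\|r_+\|\le\|r_0\|$ and $\alpha\|Br_+\|\le\|r_0\|$. Hence

$$\alpha\,r^TBr\le\alpha\,r_+^TBr_+\le\|r\|\,\|r_0\|\le\tfrac32\|r\|^2 .$$

Substituting into $q(p-\alpha r)=q(p)-\alpha\|r\|^2+\frac12\alpha^2r^TBr$ proves (4.4). □

This yields an accelerated monotone gradient method.

**Theorem 4.3.** *Let $q$ be a quadratic whose Hessian has its eigenvalues in $[b/\kappa,b]$, where $b>0$ and $\kappa\ge1$. Apply steepest descent with steplengths $a_1/b,a_2/b,\dots$, and restart this sequence whenever $\|\nabla q\|$ falls below two thirds of its value at the last start. Then every step satisfies the Armijo condition (4.4), and the iterates satisfy*

$$\|\nabla q(p(j))\|\le(2/3)^{\lfloor j/\sqrt{6\kappa}\rfloor}\,\|\nabla q(p(0))\|\qquad\text{for all }j\ge0.$$

*Proof.* By Lemma 4.2, every step satisfies (4.4), and the gradient norm never exceeds its value at the last start. Let $h$ be the least integer with $4^h>3\kappa/2$, so that $2^h\le\sqrt{6\kappa}$. By Lemma 4.1(ii), $2^h-1$ steps without a restart multiply the gradient norm by at most $\kappa/4^h<2/3$. Hence, unless the gradient vanishes, consecutive starts are fewer than $\sqrt{6\kappa}$ steps apart. □

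The method does not use $\kappa$. Some adaptivity is essential: a fixed steplength sequence that is monotone for all these quadratics, with $\kappa>1$, cannot contain a step larger than $2/b$.

### The minimization scheme for the cubic model

We drop the index $k$ and write $c(p)=\sigma\|p\|p$ for the gradient of the cubic term. The solver freezes $c$ at a point $\bar p$ and applies the steplengths (4.1) to the quadratic

$$\bar q(p)=\big(g+c(\bar p)\big)^Tp+\tfrac12p^TBp .$$

It moves $\bar p$ before the resulting error in the gradient can exceed one eighth of $\|\nabla\bar q\|$.

> **Algorithm 4.1: A monotone gradient solver**
>
> Given $p(0)=p^c$ and $b\ge\|B\|$. To *refresh* at index $j$ means to set
> $$\bar p=p(j),\quad\bar\ell=\ell(j),\quad\Lambda=b+24\sigma\bar\ell,\quad r=\nabla m(p(j)),\quad\nu=\|r\|,\quad i=1.$$
> When Algorithm 2.1 asks for $p(j+1)$:
>
> 1. If $j=0$, refresh and go to Step 4.
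> 2. If $\|r\|\notin[\frac23\nu,2\nu]$, set $\nu=\|r\|$ and $i=1$.
> 3. If $\sigma\big[(\ell(j)+a_i\|r\|/\Lambda)^2-\bar\ell^{\,2}\big]>\frac18\|r\|$, refresh.
> 4. Set $\alpha=a_i/\Lambda$ and $p(j+1)=p(j)-\alpha r$. Replace $r$ by $r-\alpha Br$ and $i$ by $i+1$.

The algorithm maintains $r=\nabla\bar q(p(j))$, so that $\nabla m(p(j))=r+c(p(j))-c(\bar p)$. Each step costs one product with $B$, and a constant number of vectors is stored.

A *phase* consists of the steps between consecutive refreshes. A *cycle* consists of the steps between consecutive resets of $i$, and $\nu$ is called its *level*.

**Lemma 4.4.** *There is a constant $K$, depending only on $\theta$, such that $b+24\sigma\ell(j)\le Kb$ whenever $p(j+1)$ is computed. Algorithm 4.1 satisfies (3.4) and (3.5) with*

$$\mu=\frac1{36(1+KN^3)},\qquad\beta=7^N .$$

*Proof.* The Jacobian of $c$ has norm $2\sigma\|p\|$. Therefore $c$ changes by at most $\sigma(\ell_2^2-\ell_1^2)$ between the points of the path at arc lengths $\ell_1\le\ell_2$. With (2.5), this gives

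$$G(j)\le b\,\ell(j)+\sigma\ell(j)^2 . \tag{4.5}$$

*Step lengths.* By (4.5), a step that follows a refresh has length $G(j)/\Lambda\le\ell(j)$. It thus increases $\sigma\ell^2$ by at most $3\sigma\ell(j)G(j)/\Lambda\le G(j)/8$. Together with the test in Step 3, this shows that every step satisfies

$$\sigma\big(\ell(j+1)^2-\bar\ell^{\,2}\big)\le\tfrac18\|r\|, \tag{4.6}$$

where $r$ is the vector used for that step.

Next we show that, on entering Step 3,

$$a_i\|r\|/\Lambda\le6\big(\ell(j)-\bar\ell\big). \tag{4.7}$$

If $i\ge2$, the current cycle has already covered a length of at least $\frac23\nu S_{i-1}/\Lambda$, while $a_i\|r\|\le4S_{i-1}\nu$ by Lemma 4.1(iii). If $i=1$, let $r'$ and $\delta$ be the vector and the length of the previous step, which belongs to the current phase. Then $\|r'\|\le\Lambda\delta$, so $\|r\|\le\|r'\|+b\delta\le2\Lambda\delta$. This proves (4.7). Hence $\ell(j+1)\le7\ell(j)$ for every step.

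*Decrease in one step.* By (4.6), $\|\nabla m-\nabla\bar q\|\le\|r\|/8$ on the segment from $p(j)$ to $p(j+1)$. In particular,

$$\tfrac78\|r\|\le G(j)\le\tfrac98\|r\| . \tag{4.8}$$

Since $G(j)>0$, the step is nonzero, and (3.5) follows. Lemma 4.2 applies to $\bar q$ because $\|r\|\ge\frac23\nu$. It gives

$$m(p(j))-m(p(j+1))\ge\big(\tfrac14-\tfrac18\big)\alpha\|r\|^2\ge\tfrac19G(j)\big(\ell(j+1)-\ell(j)\big). \tag{4.9}$$

*The constant $K$.* Below, $K_1,K_2,K_3$ depend only on $\theta$. If any step is taken, then $\theta\sigma\ell(0)^2<G(0)\le b\ell(0)$. Hence $\sigma\ell(0)<b/\theta$, and (2.5) gives $\sigma\|g\|\le K_1b^2$. The inequality $m(p(j))\le m(0)$ implies

$$\tfrac13\sigma\|p(j)\|^2\le\|g\|+\tfrac12b\|p(j)\|.$$

Thus $\sigma\|p(j)\|\le K_2b$, and so $\sigma G(j)\le K_3b^2$. If $p(j+1)$ is computed, then $\theta\sigma\ell(j)^2<G(j)$, which gives $\sigma\ell(j)\le b\sqrt{K_3/\theta}$. This proves the first claim.

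*Decrease in $N$ steps.* Consider the steps taken from $p(j),\dots,p(j+N-1)$. Call the step from $p(h)$ *weak* if $G(h)<G(j)/4$. Let $W$ be the total length of the weak steps and $V$ that of the others.

By (4.8), two steps of one cycle have a ratio of gradient norms $G$ at least $\frac78\cdot\frac23\big/\big(\frac98\cdot2\big)>\frac14$. A weak step therefore belongs to a cycle that began after index $j$. It has $i\le N$ and $\|r\|\le\frac27G(j)$, so Lemma 4.1(iii) gives

$$W\le\tfrac27N^3G(j)/b .$$

If there is a weak step, then $\nabla m$ changes by at least $\frac34G(j)$ before the first one. On that part of the path $\|\nabla^2m\|\le Kb$, so $V\ge3G(j)/(4Kb)$. In all cases $W\le KN^3V$. Summing (4.9) gives

$$m(p(j))-m(p(j+N))\ge\tfrac1{36}G(j)V\ge\mu\,G(j)(V+W),$$

which is (3.4). □

**Lemma 4.5.** *With Algorithm 4.1, Step 1 of Algorithm 2.1 ends after at most $C_\theta\,b^{1/2}(\sigma\epsilon)^{-1/4}$ inner steps, where $C_\theta$ depends only on $\theta$.*

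*Proof.* We bound in turn the length of a cycle, the length of a phase, and the number of phases.

*One cycle.* Consider a cycle of level $\nu$ with $J$ steps, the last of which starts from $p(j)$. By Lemma 4.1(iii), it covers a length of at least $\frac23\nu S_J/\Lambda\ge2\nu J^2/(9Kb)$. Since (2.3) fails at $j$ and $G(j)\le\frac94\nu$, this length is at most

$$\ell(j+1)\le7\ell(j)\le\tfrac{21}2\sqrt{\nu/(\theta\sigma)} .$$

Therefore

$$J\le(48Kb)^{1/2}(\theta\sigma\nu)^{-1/4}. \tag{4.10}$$

*One phase.* Within a phase, the ratio of a level to the preceding one is below $\frac23$ or above $2$. Suppose that a cycle starts with a level $\nu'>2\nu$, where $\nu$ is the preceding level. By Lemma 4.2, $\|r_+\|\le\nu$ at that moment, so $\|r_-\|\ge\frac{\sqrt3}2\nu'>\frac23\nu'$. Gradient steps never reduce $\|r_-\|$, so the next level cannot be lower.

Hence the levels of a phase first decrease geometrically and then increase geometrically. Let $\Gamma$ be the smallest value of $G(j)$ over the indices from which the phase takes a step, together with the first index of the next phase, if there is one. By (4.8), all levels of the phase are at least $\frac89\Gamma$. Summing (4.10) shows that the phase has at most

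$$C'\,b^{1/2}(\sigma\Gamma)^{-1/4} \tag{4.11}$$

steps, where $C'$ depends only on $\theta$. Since (2.3) fails at all the indices defining $\Gamma$,

$$\Gamma>\epsilon/2,\qquad\sigma\bar\ell^{\,2}<\Gamma/\theta . \tag{4.12}$$

*The number of phases.* Suppose that a phase ends with a refresh at index $j$, and let $D=\sigma(\ell(j)^2-\bar\ell^{\,2})$, with $\bar\ell$ taken before the refresh. By (4.7), the left-hand side of the test in Step 3 is at most $49D$. Hence $\|r\|<392D$ and

$$\Gamma\le G(j)\le\|r\|+D\le393D .$$

The phase thus increases $\sigma\ell^2$ by at least $\Gamma/393$. By (4.12), for any $\Gamma_0>0$ at most $1+786/\theta$ phases have $\Gamma\in(\Gamma_0,2\Gamma_0]$. Summing (4.11) over $\Gamma_0=2^h\epsilon/2$, $h=0,1,\dots$, gives a geometric series and proves the lemma. □

We can now state the main result.

**Theorem 4.6.** *Assume (2.1), with $b$ known, and fix any $N\ge1$ and $\theta>0$. Algorithm 2.1, with Algorithm 4.1 as inner solver, reaches $\|g(x_k)\|\le\epsilon$ within the number of iterations (3.6), where $C$ depends only on $N$, $\theta$ and $\eta_1$. Each iteration uses at most one gradient evaluation, and*

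$$\mathcal O\big(1+b^{1/2}(\sigma_{\min}\epsilon)^{-1/4}\big)$$

*Hessian-vector products and function evaluations. As $\epsilon\to0$, the totals are therefore $\mathcal O(\epsilon^{-3/2})$ gradient evaluations and $\mathcal O(\epsilon^{-7/4})$ products and function evaluations, independently of $n$.*

*Proof.* By Lemmas 4.4 and 4.5, the hypotheses of Proposition 3.2 hold. The Cauchy point and each inner step cost one product, and $f$ is evaluated at most once at each inner iterate. Lemma 4.5 then bounds the cost of an iteration. □

If $\sigma_0$ and $\sigma_{\min}$ are within constant factors of $L$, the two totals for small $\epsilon$ are

$$\mathcal O\big(\Delta L^{1/2}\epsilon^{-3/2}\big)\qquad\text{and}\qquad\mathcal O\big(\Delta\,b^{1/2}L^{1/4}\epsilon^{-7/4}\big).$$

These expressions coincide, in every parameter, with the lower bound of [9] for derivative evaluations under a Lipschitz Hessian and the lower bound of [22] for deterministic first-order methods.

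## 5. Concluding remarks

The choice of inner solver determines whether early stopping preserves the complexity of ARC. With the same outer algorithm and the same stopping tests, the worst-case iteration count has order $\epsilon^{-2}$ for the solvers in (3.1) and is $\mathcal O(\epsilon^{-3/2})$ for Algorithm 4.1.

The analysis has several limits. It does not settle the case of the nonmonotone Barzilai-Borwein solver used in the experiments of [5], which need not satisfy either (3.1) or (3.4). The constants are not optimized, and the constant $C$ in Theorem 4.6 grows exponentially with $N$. The order $\epsilon^{-3/2}$ counts iterations and gradients, but not the function values spent on monitoring. Finally, the results concern first-order criticality in exact arithmetic, and Algorithm 4.1 has not been tested numerically.
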